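\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\overline{\mathbf{w}}^*}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\ATE}{\mathrm{ATE}}

\begin{document}

\title{Tracking Bounds for Streaming Data\\ Via a Fixed Reference Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that receives a stream of losses can follow the minimizer of their weighted average by taking a few gradient descent (GD) steps after each arrival. Ul Abrar, Michelusi, and Larsson proved that its tracking error (TE) is $\mathcal{O}(1/t)$ under uniform weights and has an explicit asymptotic bound under discounted weights. Their proof accumulates the drift of the minimizer, and controls the resulting sums by two inductions and a limit lemma. In this work, we give a simpler proof that removes these steps. We fix the time $t$ and measure every earlier iterate against the minimizer at time $t$. This gives one inequality for both weightings, in which the accumulated error is a geometric series. The assumptions and step sizes are unchanged, the bounds hold from the first time step, and the constants are smaller.
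\end{abstract}

\section{Introduction}

Learning systems that operate on a data stream must update their models while the training objective is still changing. Time-varying optimization describes this task as following the trajectory
\begin{align}
\wb_t=\arg\min_{\w\in\mathbb{R}^d}F_t(\w),\qquad t\ge1,
\end{align}
with a limited amount of computation per time step \cite{Simonetto}. The quality of an iterate $\w_t$ is measured by its tracking error (TE), $\|\w_t-\wb_t\|$.

The classical analysis of gradient descent (GD) in this setting alternates two estimates: the updates contract the distance to the current minimizer, and the minimizer then drifts \cite{Polyak,Simonetto,Madden}. Ul Abrar, Michelusi, and Larsson \cite{AML} applied this scheme to objectives that are weighted averages of streaming losses. They obtained an $\mathcal{O}(1/t)$ TE for uniform weights and an explicit error floor for discounted weights. In their argument, each sample is charged the weight that it had \emph{on arrival}. The resulting sums are convolutions of a geometric sequence with these weights. Each sum is bounded by an induction that starts at a threshold time, and the floor needs a further lemma on limits of recursions. The decentralized extensions \cite{AML2,AML3} keep the drift recursion and these summation bounds. We know of no simpler published proof.

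A related line of work asks where the minimizer of a sum can lie, given the minimizers of its summands. Hendrickx and Rabbat \cite{HR} bounded its norm, and Zamani, Glineur, and Hendrickx \cite{ZGH} found the sharp bound. We need a weaker form of the latter, which has a short direct proof. We also borrow a familiar device from online convex optimization \cite{Zinkevich}, that of comparing all iterates with one point chosen in hindsight.

In this work, we take that point to be the minimizer $\wb_t$ at the time of interest. Its gradient under an earlier objective is bounded in proportion to the weight of the samples that had not yet arrived. As a result, each sample is charged its weight \emph{at time $t$}, and for both weightings the error sum is a geometric series. No drift estimate, threshold time, or limit lemma is needed. The one additional ingredient is the gradient bound just mentioned, which follows by adding two co-coercivity inequalities. The proof is self-contained and uses no lemma of \cite{AML}.

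Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} proves the bounds. Section~\ref{sec:num} evaluates them on quadratic losses, and Section~\ref{sec:concl} concludes. The Appendix proves the basic convexity facts that we use.

\section{System Model}
\label{sec:model}

We adopt the model of \cite{AML}. A loss $f_t:\mathbb{R}^d\to\mathbb{R}$ is revealed at each time $t\ge1$, and the objective is
\begin{align}
F_t(\w)\triangleq\sum_{i=1}^t a_i(t)f_i(\w),\qquad
a_i(t)\triangleq\frac{\rho_i}{\rho_1+\cdots+\rho_t},
\label{eq:model}
\end{align}
where $\rho_1,\rho_2,\ldots$ are positive numbers. Uniform weights correspond to $\rho_i=1$. Discounted weights with factor $\gamma\in(0,1)$ correspond to $\rho_i=\gamma^{-i}$. The general form \eqref{eq:model} is the uniform-shrinkage family of \cite{AML3}.

The initial point $\w_0$ is arbitrary. For $t\ge1$, the iterate $\w_t$ is obtained from $\w_{t-1}$ by $E\ge1$ applications of the update
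\begin{align}
\w\mapsto\w-\eta\nabla F_t(\w).
\label{eq:gd}
\end{align}
We write $\TE(t)\triangleq\|\w_t-\wb_t\|$, and define the asymptotic tracking error as $\ATE\triangleq\limsup_{t\to\infty}\TE(t)$.

\section{Tracking Error Analysis}
\label{sec:analysis}

We first prove one bound for all weights of the form \eqref{eq:model}, and then specialize it. The hypotheses are those of \cite{AML}.

\begin{Ass}
\label{ass:1}
Every $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{Ass}

\begin{Ass}
\label{ass:2}
The minimizer $\w_t^*$ of every $f_t$ satisfies $\|\w_t^*\|\le C$.
\end{Ass}

Throughout, $0<\eta\le 2/(\mu+L)$, so that $0\le1-\eta\mu<1$. We set
\begin{align*}
\alpha\triangleq(1-\eta\mu)^E,\quad
R\triangleq\frac{C}{2}\Big(1+\sqrt{\tfrac{L}{\mu}}\Big),\quad
C'\triangleq\frac{2LR}{\mu}.
\end{align*}
The constants $\alpha$ and $C'$ are exactly those of \cite{AML}. Lemma~\ref{lem:basic} in the Appendix gives three facts about any convex combination of the losses: (a) a GD step contracts distances by the factor $1-\eta\mu$, (b) the gradient is co-coercive, and (c) the minimizer has norm at most $R$.

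\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for every $t\ge1$,
\begin{align}
\TE(t)\le\alpha^t\|\w_0-\wb_1\|+C'\sum_{i=1}^t\alpha^{t+1-i}a_i(t).
\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Fix $t$ and put $\z\triangleq\wb_t$. For $0\le s\le t$, let $\theta_s\triangleq\sum_{i=s+1}^t a_i(t)$ be the weight in $F_t$ of the samples that arrive after time $s$. In particular, $\theta_0=1$ and $\theta_t=0$.

We first show that
\begin{align}
\|\nabla F_s(\z)\|\le\mu C'\theta_s,\qquad 1\le s\le t.
\label{eq:grad}
\end{align}
For $s=t$, both sides vanish. For $s<t$, we have $0<\theta_s<1$, and \eqref{eq:model} gives $F_t=(1-\theta_s)F_s+\theta_sH$, where $H$ is a convex combination of $f_{s+1},\ldots,f_t$. Let $\mathbf{h}$ minimize $H$, and put $\bv\triangleq\nabla F_s(\z)-\nabla H(\z)$. Since $\nabla F_t(\z)=\mathbf{0}$,
\[
\nabla F_s(\z)=\theta_s\bv,\qquad \nabla H(\z)=-(1-\theta_s)\bv.
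\]
Apply Lemma~\ref{lem:basic}(b) to $F_s$ and to $H$, each between $\z$ and its own minimizer. After dividing by $\theta_s$ and $1-\theta_s$, respectively, we get
\begin{align*}
\theta_s\|\bv\|^2&\le L\,\bv^\top(\z-\wb_s),\\
(1-\theta_s)\|\bv\|^2&\le L\,\bv^\top(\mathbf{h}-\z).
\end{align*}
Their sum and Lemma~\ref{lem:basic}(c) give $\|\bv\|\le L\|\mathbf{h}-\wb_s\|\le2LR=\mu C'$, which proves \eqref{eq:grad}.

Now consider one update $\w^+=\w-\eta\nabla F_s(\w)$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:grad},
\begin{align*}
\|\w^+-\z\|&\le\|\w^+-(\z-\eta\nabla F_s(\z))\|+\eta\|\nabla F_s(\z)\|\\
&\le(1-\eta\mu)\|\w-\z\|+\eta\mu C'\theta_s.
\end{align*}
Equivalently,
\[
\|\w^+-\z\|-C'\theta_s\le(1-\eta\mu)\big(\|\w-\z\|-C'\theta_s\big).
\]
Apply this $E$ times and use $\theta_{s-1}-\theta_s=a_s(t)$. The real numbers $D_s\triangleq\|\w_s-\z\|-C'\theta_s$ then satisfy
\begin{align}
D_s\le\alpha\big(D_{s-1}+C'a_s(t)\big),\qquad 1\le s\le t.
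\label{eq:rec}
\end{align}
Here $D_t=\TE(t)$, and $D_0\le\|\w_0-\wb_1\|$ because $\|\wb_1-\z\|\le2R\le C'$. Unrolling \eqref{eq:rec} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The drift argument of \cite{AML} leads to the sum $\sum_{i=2}^t\alpha^{t+1-i}a_i(i)$, whose weights all have different normalizations. The weights $a_i(t)$ in \eqref{eq:main} share one normalization, which factors out of the sum. This is why the auxiliary summation results of \cite[Props.~1 and~2]{AML} are no longer needed.
\end{remark}

\subsection{Uniform Weights}

With $a_i(t)=1/t$, the sum in \eqref{eq:main} is $t^{-1}(\alpha+\cdots+\alpha^t)$. Hence, for all $t\ge1$,
\begin{align}
\TE(t)\le\alpha^t\|\w_0-\wb_1\|+\frac{\alpha}{1-\alpha}\cdot\frac{C'}{t}.
\label{eq:unif}
\end{align}
In particular, $\TE(t)=\mathcal{O}(1/t)$ and $\ATE=0$.

\begin{remark}
The bound of \cite{AML} is \eqref{eq:unif} with $\alpha/(1-\alpha)$ replaced by
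\[
A=\max\Big\{t_0\sum_{i=1}^{t_0-1}\frac{\alpha^{t_0-i}}{i+1},\ \frac{2\alpha}{1-\alpha}\Big\},
\]
and it is stated for $t\ge t_0=\lceil2\alpha/(1-\alpha)\rceil$. Thus \eqref{eq:unif} implies it, with at least a factor of two to spare in the second term. The gain is unbounded as $\alpha\to1$. Indeed, $\ln\alpha\ge-(1-\alpha)/\alpha$ gives $\alpha^{t_0-1}\ge e^{-2}$, so the first entry of the maximum is at least $e^{-2}t_0(\ln t_0-1)$. That entry is $t_0$ times the exact drift sum at time $t_0$, so no sharper estimate of that sum could yield \eqref{eq:unif}.
\end{remark}

\subsection{Discounted Weights}

With $a_i(t)=\frac{1-\gamma}{1-\gamma^t}\gamma^{t-i}$, the sum in \eqref{eq:main} is geometric with ratio $\alpha\gamma$. Hence, for all $t\ge1$,
\begin{align}
\TE(t)\le\alpha^t\|\w_0-\wb_1\|+\frac{\alpha}{1-\alpha\gamma}\cdot\frac{C'(1-\gamma)}{1-\gamma^t}.
\label{eq:disc}
\end{align}
Letting $t\to\infty$ gives
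\begin{align}
\ATE\le C'\,\frac{(1-\gamma)\alpha}{1-\alpha\gamma}.
\label{eq:ate}
\end{align}

\begin{remark}
In \cite{AML}, the bound \eqref{eq:disc} is stated beyond a threshold time, with a constant $A_\gamma\ge2\alpha/(1-\alpha)$ in place of $\alpha/(1-\alpha\gamma)$. The bound \eqref{eq:ate} appears there with the smaller denominator $1-\alpha$. Both statements therefore follow from ours. Moreover, \eqref{eq:disc} tends to \eqref{eq:unif} as $\gamma\to1$.
\end{remark}

\begin{prop}
Let $\epsilon>0$ and $\eta\mu<1$. Under discounted weights, $\ATE\le\epsilon$ whenever
\begin{align}
E\ge\frac{\ln\big(\frac{\epsilon}{C'(1-\gamma)+\gamma\epsilon}\big)}{\ln(1-\eta\mu)}.
\label{eq:E}
\end{align}
\end{prop}

\begin{proof}
Condition \eqref{eq:E} says that $\alpha\,(C'(1-\gamma)+\gamma\epsilon)\le\epsilon$. This is equivalent to the right-hand side of \eqref{eq:ate} being at most $\epsilon$.
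\end{proof}

The condition of \cite[Prop.~3]{AML} has $\epsilon$ in place of $\gamma\epsilon$, so it implies \eqref{eq:E}. This recovers the budget of $\mathcal{O}(\ln(1/\epsilon))$ updates per time step. If $\eta\mu=1$, then $\alpha=0$ and the TE is zero for every $E\ge1$.

\section{Numerical Results}
\label{sec:num}

We illustrate the bounds on the scalar losses $f_t(w)=\frac{\mu}{2}(w-c_t)^2$ with $|c_t|\le C$, for which we may take $L=\mu$ and $C'=2C$. All values are computed from the formulas, without simulation.

Take $\mu=0.1$ and $C=100$, as in \cite{AML}, and let $E=1$. For uniform weights and $\eta=2$, the second term of the bound in \cite{AML} is $1600/t$ for $t\ge8$, whereas \eqref{eq:unif} gives $800/t$ for $t\ge1$. For $\gamma=0.7$ and $\eta=2.85$, the bound on the ATE falls from about $150.5$ to about $85.9$.

These losses also show that the $1/t$ rate and the nonzero floor are actually attained when $\alpha>0$. Let $c_t=(-1)^tC$. Under either weighting, $\overline w_t^*=\sum_ia_i(t)c_i$ is an alternating sum whose terms do not grow with age, so it is zero or has the sign of $c_t$. Therefore, for $t\ge2$,
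\[
|\overline w_t^*-\overline w_{t-1}^*|=a_t(t)\,|c_t-\overline w_{t-1}^*|\ge C\,a_t(t).
\]
Since $\TE(t)=\alpha|w_{t-1}-\overline w_t^*|$ for these losses, the triangle inequality gives
\[
\TE(t)+\alpha\,\TE(t-1)\ge\alpha C\,a_t(t).
\]
It follows that $\limsup_{t\to\infty}t\,\TE(t)\ge\alpha C/(1+\alpha)$ under uniform weights, and that $\ATE\ge\alpha C(1-\gamma)/(1+\alpha)$ under discounted weights.

\section{Conclusion}
\label{sec:concl}

We derived the tracking guarantees of \cite{AML} from a single inequality, obtained by measuring all iterates against the latest minimizer. The uniform rate, the discounted floor, and the iteration budget then follow by summing a geometric series. The resulting bounds hold at every time step and have smaller constants.

\appendix

Parts (a) and (b) of the next lemma are classical, and the inequality \eqref{eq:par} behind them is a rearranged form of a standard one \cite[Thm.~2.1.12]{Nesterov}. Part (c) is weaker than the sharp bound of \cite[Thm.~5.1]{ZGH}. We prove all three directly.

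\begin{lemma}
\label{lem:basic}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $G$ be a convex combination of finitely many losses $f_i$. For $\x,\y\in\mathbb{R}^d$, put $\g\triangleq\nabla G(\x)-\nabla G(\y)$. Then:
\begin{enumerate}
\item[(a)] $\|\x-\y-\eta\g\|\le(1-\eta\mu)\|\x-\y\|$ for $0<\eta\le\frac{2}{\mu+L}$;
\item[(b)] $\|\g\|^2\le L\,\g^\top(\x-\y)$;
\item[(c)] the minimizer of $G$ has norm at most $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $G$ inherits Assumption~\ref{ass:1}. Strong convexity and integration of $\nabla G$ along a segment give, for all $\w$ and $\mathbf{u}$,
\[
\tfrac{\mu}{2}\|\mathbf{u}\|^2\le G(\w+\mathbf{u})-G(\w)-\nabla G(\w)^\top\mathbf{u}\le\tfrac{L}{2}\|\mathbf{u}\|^2.
\]
Take any decomposition $\x-\y=\p+\q$. Bounding $G$ from below and from above at the points $\x-\p=\y+\q$ and $\y+\p=\x-\q$ yields
\begin{align*}
&G(\x)-\nabla G(\x)^\top\p+\tfrac{\mu}{2}\|\p\|^2\\
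&\hspace{22mm}\le G(\y)+\nabla G(\y)^\top\q+\tfrac{L}{2}\|\q\|^2,\\
&G(\y)+\nabla G(\y)^\top\p+\tfrac{\mu}{2}\|\p\|^2\\
&\hspace{22mm}\le G(\x)-\nabla G(\x)^\top\q+\tfrac{L}{2}\|\q\|^2.
\end{align*}
Adding the two inequalities gives
\begin{align}
\mu\|\p\|^2-L\|\q\|^2\le\g^\top(\p-\q).
\label{eq:par}
\end{align}
Each claim follows from one choice of the decomposition.

(a) Choose $\p-\q$ of length $\|\x-\y\|$ and in the direction of $\x-\y-\eta\g$ (in any direction if this vector is zero). Then $\|\p\|^2+\|\q\|^2=\|\x-\y\|^2$. By \eqref{eq:par} and $\eta L-1\le1-\eta\mu$,
\begin{align*}
\|\x-\y-\eta\g\|\,\|\x-\y\|&=(\p+\q-\eta\g)^\top(\p-\q)\\
&\le(1-\eta\mu)\|\p\|^2+(\eta L-1)\|\q\|^2\\
&\le(1-\eta\mu)\|\x-\y\|^2.
\end{align*}
This proves (a), the case $\x=\y$ being trivial.

(b) Choose $\q=\g/L$ and drop $\mu\|\p\|^2$ from \eqref{eq:par}. This leaves $-\|\g\|^2/L\le\g^\top(\x-\y)-2\|\g\|^2/L$.

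(c) Let $\x$ minimize $G$. The numbers $\nabla f_i(\x)^\top\x$ have weighted average zero, so one of them is nonpositive. Apply \eqref{eq:par} to this $f_i$ with $\y=\w_i^*$ and $\q=-\w_i^*/2$, so that $\p-\q=\x$. We obtain $\mu\|\x-\w_i^*/2\|^2\le L\|\w_i^*/2\|^2$, and hence $\|\x\|\le(1+\sqrt{L/\mu})\,C/2=R$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Simonetto}
A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol.~108, no.~11, 2020.

\bibitem{Polyak}
B.~T. Polyak, \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{Madden}
L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.

\bibitem{AML}
M.~F. Ul~Abrar, N.~Michelusi, and E.~G. Larsson, ``Time-varying optimization for streaming data via temporal weighting,'' arXiv:2510.13052, 2025.

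\bibitem{AML2}
M.~F. Ul~Abrar, N.~Michelusi, and E.~G. Larsson, ``Decentralized time-varying optimization for streaming data via temporal weighting,'' arXiv:2605.06971, 2026.

\bibitem{AML3}
M.~F. Ul~Abrar, N.~Michelusi, and E.~G. Larsson, ``Distributed optimization with streaming data: A temporal weighting perspective,'' arXiv:2608.09565, 2026.

\bibitem{HR}
J.~M. Hendrickx and M.~G. Rabbat, ``Stability of decentralized gradient descent in open multi-agent systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020, pp. 4885--4890.

\bibitem{ZGH}
M.~Zamani, F.~Glineur, and J.~M. Hendrickx, ``On the set of possible minimizers of a sum of convex functions,'' arXiv:2403.05467, 2024.

\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. Int. Conf. Machine Learning}, 2003.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

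\end{thebibliography}
\end{document}
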